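# ON THE LOCAL MAXIMA OF THE NORMAL MIXTURE LIKELIHOOD AND THEIR USE IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal mixtures with unrestricted covariance matrices, fitted to $n$ independent observations from a density $f$ on $\mathbb R^d$. We assume that $f$ is bounded, rapidly decreasing, and bounded away from zero on some ball. For a fixed number $m\ge2$ of components and any $A>0$, the log-likelihood has, with probability tending to one, $n^{d(m-1)+o(1)}$ local maxima of prominence at least $n^{-A}$. Next we maximize the log-likelihood less $\lambda\log n$ per component ($\lambda>0$) over all local maxima of all orders. The resulting density estimator is $L^1$-consistent if and only if $\lambda>d^2-1$. With the BIC penalty it is therefore consistent for every such $f$ on the line, and for none when $d\ge2$.

**1. Introduction.** Normal mixtures serve both as density estimators (see [**9**], [**19**]) and as pilot functions for kernel methods. In the two-step method of [**13**], the pilot is fitted by the EM algorithm [**8**] with no restriction on the variances, and its components decide where each of several bandwidths is used.

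Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. A mixture of normal densities $\varphi_j$ with weights $a_j$ has the log-likelihood

$$\ell=\sum_{i=1}^n\log\sum_{j=1}^m a_j\varphi_j(X_i).$$

For $m\ge2$ this function is unbounded, so one has to settle for a local maximum (see [**18**]). It was observed in [**7**] that a few observations lying close together, or close to a hyperplane, create a local maximum of their own. Such maxima are called *spurious*.

This raises two questions. How many local maxima does a random sample produce? And can the likelihood, with a penalty on $m$, select a good density among them? The choice of $m$ is named in [**13**] as the main problem of the parametric step.

On the first question, special samples with arbitrarily many critical points were constructed in [**1**], and bad local maxima of the population likelihood were found in [**14**]. We know of no earlier determination of the order of growth for random samples.

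The second question is usually avoided by constraining or penalizing the covariances (see [**12**], [**6**], [**10**]). The results on order selection in [**15**], [**11**], [**17**] assume a compact parameter set or a fixed scale. The density estimators in [**16**] have variances bounded from below.

In this paper we answer both questions with no constraint on the parameters. We assume that $f$ is bounded, decreases faster than every power, and is bounded away from zero on some ball. It need not be a mixture.

(1) For fixed $m\ge2$, the number of local maxima is $n^{d(m-1)+o(1)}$ with probability tending to one (Theorem 4.1). The upper bound disregards maxima from which a higher value can be reached with a descent smaller than a tolerance $\varepsilon_n$. This tolerance may be as small as $\exp(-n^{o(1)})$.

(2) Let $\lambda>0$. The local maximum with the largest value of $\ell-\lambda m\log n$, where $m$ is unrestricted, is $L^1$-consistent if and only if $\lambda>d^2-1$ (Theorem 5.1). The BIC penalty is above this threshold for $d=1$, exactly on it for $d=2$, and below it for $d\ge3$. When $f$ is a finite normal mixture and $d^2-1<\lambda<d^2+d$, we also find the exact exponents of the selected order and of the Hellinger error.

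Several ideas are borrowed. The mechanism behind spurious maxima is that of [**7**], and the exponent $d$ is the one known for empty simplices in random point sets [**2**]. Counting by local polynomial approximation goes back to [**20**] and is applied to prominent features in [**5**]. In Section 5 we use the coding argument of [**3**], [**21**] together with the inequality underlying the EM algorithm [**8**].

Section 2 gives the basic properties of local maxima. In Section 3 we construct spurious maxima, and in Section 4 we prove the counting theorem. Section 5 treats the choice of the number of components, and Section 6 contains an example.

**2. Properties of the local maxima.** Throughout, $X_1,X_2,\dots$ are independent with a density $f$ satisfying

**(A)** $\sup_x(1+|x|)^qf(x)<\infty$ for every $q$, and $f$ is bounded below by a positive constant on some ball.

The problem is affine equivariant, so we take this ball to be the unit ball. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $f$, on $\lambda$, and in Section 4 on $m$. Inequalities are meant for large $n$, and "w.h.p." means "on an event of probability tending to one".

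Let $\mathcal G$ be the set of nondegenerate normal densities. For $\varphi\in\mathcal G$ with mean $\mu$ and covariance $\Sigma$, put

$$v(\varphi)=(\det\Sigma)^{1/2},\qquad R(\varphi)=\int(1+|x|^2)\varphi,\qquad y_\varphi(x)=\Sigma^{-1/2}(x-\mu).$$

Let $D=(d+1)(d+2)/2$ be the dimension of the space of polynomials of degree at most two, which we call *quadratics*.

It is convenient to leave the sum of the weights free. For $\theta=(a_j,\varphi_j)_{j\le m}$ in $\Theta_m=((0,\infty)\times\mathcal G)^m$, write $g_\theta=\sum_ja_j\varphi_j$ and $\Lambda(\theta)=\Lambda(g_\theta)$, where

$$\Lambda(g)=\sum_{i=1}^n\log\frac{g(X_i)}{f(X_i)}-n\Big(\int g-1\Big).$$

Multiplying a density by $z>0$ adds $n(\log z-z+1)$ to $\Lambda$. Hence $\Lambda$ has the same local maxima as the ordinary log-likelihood $\ell$.

DEFINITION 2.1. For $\varepsilon>0$, let $V(\theta)$ be the connected component of $\{\Lambda>\Lambda(\theta)-\varepsilon\}\subset\Theta_m$ containing $\theta$. We call $\theta$ an *$\varepsilon$-prominent local maximum* if $\Lambda\le\Lambda(\theta)$ on $V(\theta)$. We denote by $N_n(m,\varepsilon)$ the number of different sets $V(\theta)$ obtained from such points.

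These sets are pairwise disjoint. Indeed, if two of them meet, the one with the higher maximum lies in the other, so the maxima are equal and the sets coincide. Identifying permutations of the labels changes $N_n$ by a factor of at most $m!$.

For a given $\theta$ we write $v_j=v(\varphi_j)$, $R_j=R(\varphi_j)$ and

$$k_j=na_j,\qquad q_{ij}=\frac{a_j\varphi_j(X_i)}{g_\theta(X_i)},\qquad w_{ij}=\frac{q_{ij}}{k_j}.$$

The letter $S$ always denotes a set of $d+1$ indices in $\{1,\dots,n\}$. Let $\varphi_S\in\mathcal G$ have the empirical mean and covariance of $(X_i)_{i\in S}$. Then $v(S):=v(\varphi_S)$ is a constant multiple of the volume of the simplex spanned by these points.

LEMMA 2.2. *Let $\theta$ be a local maximum with any number of components.*

(a) *$\sum_iq_{ij}u(X_i)=k_j\int u\varphi_j$ for every quadratic $u$. In particular $\sum_iw_{ij}=1$, $\sum_jk_j=n$, and $\theta$ is a fixed point of the EM algorithm.*

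(b) *The ellipsoid $\mathcal E_j=\{|y_{\varphi_j}|^2\le4d(d+2)\}$ contains at least $d+1$ observations, and $v_j\ge c\min_Sv(S)$.*

(c) *For every nonincreasing $\psi\ge0$, $\ \sum_jk_j^{d+1}\psi(v_j)\le C\sum_S\psi(c\,v(S))$.*

PROOF. Replace $a_j\varphi_j$ by $a_j\varphi_je^{zu}$, which is a multiple of a normal density for small $|z|$. The first derivative of $\Lambda$ at $z=0$ gives (a). The second gives

$$\sum_iw_{ij}(1-q_{ij})u(X_i)^2\le\int u^2\varphi_j.\tag{2.1}$$

Let $T$ be a set of at most $d$ indices and $w=\sum_{i\notin T}w_{ij}$. We claim that $w\ge\kappa:=1/(2d+4)$.

If $q_{ij}>1/2$ for some $i\notin T$, then $w\ge1/(2d+1)$, because $\sum_{i\in T}q_{ij}\le d$. Otherwise take an affine function $b$ which vanishes at $X_i$, $i\in T$, and has $\int b^2\varphi_j=1$. Then $\int b^4\varphi_j\le3$. By (a), the Schwarz inequality, and (2.1) with $u=b^2$,

$$1=\Big(\sum_{i\notin T}w_{ij}b(X_i)^2\Big)^2\le w\sum_{i\notin T}w_{ij}b(X_i)^4\le6w.$$

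This proves the claim.

Since $\sum_iw_{ij}|y_{\varphi_j}(X_i)|^2=d$, the observations outside $\mathcal E_j$ have total weight at most $\kappa/2$. So those inside keep weight at least $\kappa/2$ after any $d$ of them are removed. Choosing indices one at a time, we get

$$\sum_{S:\ X_i\in\mathcal E_j\text{ for }i\in S}\ \prod_{i\in S}q_{ij}\ \ge\ \frac{(\kappa/2)^{d+1}}{(d+1)!}\,k_j^{d+1}.$$

Every $S$ in this sum has $c\,v(S)\le v_j$, which gives (b). For (c), multiply by $\psi(v_j)\le\psi(c\,v(S))$, sum over $j$, and use $\sum_j\prod_{i\in S}q_{ij}\le1$. □

Let $\varrho$ be the Fisher distance on $\mathcal G$. For $0<h\le1$, fix a maximal $h$-separated set $\mathcal N_h\subset\mathcal G$.

LEMMA 2.3. (a) *If $\varrho(\varphi,\varphi')\le1$, then each of $v$, $R$ and $1+|y(x)|^2$ takes values at $\varphi$ and $\varphi'$ which differ by a factor of at most $C$. Moreover $\int\varphi\log(\varphi/\varphi')\le C\varrho(\varphi,\varphi')^2$.*

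(b) *If $z\mapsto\log\chi(e^z)$ is Lipschitz with constant $d$, then*

$$\sum_{\varphi\in\mathcal N_h}v^d\chi(v)R^{-d^2}\le Ch^{1-D}\int_0^\infty\chi(z)\frac{dz}z.$$

PROOF. The affine group acts transitively and isometrically on $\mathcal G$, so closed balls are compact. It is enough to check (a) at the standard normal density, where it follows from compactness and smoothness. For $R$, we check there that the integrals of all nonnegative quadratics are comparable, which is an invariant statement.

The invariant measure on $\mathcal G$ is $v^{-d-2}d\mu\,d\Sigma$. The balls of radius $h/2$ around the points of $\mathcal N_h$ are disjoint and have measure at least $ch^{D-1}$. By (a), the sum in (b) is at most

$$Ch^{1-D}\int v^{-2}\chi(v)R^{-d^2}d\mu\,d\Sigma.$$

Pass to the eigenvalues $\xi_1\le\dots\le\xi_d$ of $\Sigma$. The Jacobian is at most $C\prod_i\xi_i^{i-1}$, so the new integrand is at most

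$$C\,\frac{\chi(v)}{\xi_1}\prod_{i\ge2}\xi_i^{i-2}\Big(1+|\mu|^2+\sum_{i\ge2}\xi_i\Big)^{-d^2}.$$

Integration over $\xi_1>0$ produces $2\int\chi(z)\,dz/z$. The remaining integral converges, since this only requires the exponent $d^2$ to exceed $d^2/2$. □

By (A) there is a deterministic sequence $L=L_n$ such that

$$\log^2n\le L=n^{o(1)},\qquad\max_{i\le n}(1+|X_i|^2)\le L\quad\text{w.h.p.}\tag{2.2}$$

We fix such a sequence. If $f$ has exponential tails, it can be a power of $\log n$.

LEMMA 2.4. *We have $\mathbb P(v(S)\le z)\le Cz$ for all $z>0$. Moreover, the following event $\Omega_n$ has probability tending to one:*

(i) *$\max_i(1+|X_i|^2)\le L$ and $\sum_i(1+|X_i|^2)\le Cn$;*

(ii) *$\min_Sv(S)\ge n^{-d-2}$ and $\min_if(X_i)\ge n^{-2}$;*

(iii) *every sublevel set $\mathcal E$ of a quadratic contains at most $2n\int_{\mathcal E}f+C\log n$ observations.*

PROOF. By (A), the orthogonal projections of $X_1$ have uniformly bounded densities. The volume of a simplex is proportional to the product of the distances from each vertex to the affine hull of the preceding ones. Conditionally on the preceding vertices, the last distance is at most $z$ with probability at most $Cz$. The other distances are taken in codimension at least two, so their inverses have bounded conditional means. This gives the first assertion.

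Property (i) is clear. Property (ii) follows from union bounds, using $\mathbb P(f(X_1)<n^{-2},\ |X_1|^2\le L)\le CL^{d/2}n^{-2}$.

For (iii) we use the relative deviation inequality [**4**, Theorem 5.1]. In a Vapnik–Chervonenkis class, with probability at least $1-1/n$, the empirical and true probabilities of all sets satisfy $P_n-P\le C(P_n\log n/n)^{1/2}$. □

By Lemma 2.2, on $\Omega_n$ every component of every local maximum satisfies

$$R_j\le L,\qquad v_j\ge cn^{-d-2}.\tag{2.3}$$

**3. Construction of spurious maxima.** In this section $0<t=t_n\le n^{-1}L^{-d-1}$. Fix $d+1$ points of the open unit ball which lie in one hyperplane, and a constant $c_0>0$, such that every $d$ of these points span a simplex of $(d-1)$-dimensional volume greater than $c_0$. For $d=1$ the conditions involving $c_0$ are void.

We call $S$ *thin* if its points lie in the unit ball, every $d$ of them span a volume greater than $c_0$, and $v(S)\le t$. We call $S$ *isolated* if $|y_{\varphi_S}(X_i)|\ge L$ for all $i\notin S$.

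LEMMA 3.1. *Suppose that $\zeta=n^{d+1}t\to\infty$.*

(a) *For fixed $r\ge1$, w.h.p. there are at least $c_r'\zeta^r$ families of $r$ disjoint isolated thin sets, where $c'_r>0$.*

(b) *There are $c_1,c_2>0$, depending only on $f$, such that if $\zeta\le c_1n$, then w.h.p. there is a family of at least $c_2\zeta$ disjoint isolated thin sets.*

PROOF. A given $S$ is thin with probability between $ct$ and $Ct$. For the lower bound, let $d$ of its points vary in small balls around the fixed configuration. Let the last one vary in a small ball, within distance $ct$ of their hyperplane. Thus the number $Z$ of thin sets has mean of order $\zeta$.

Two different sets are both thin with probability at most $Ct^2$. Indeed, each has a point not belonging to the other, and given all the remaining points, these two must fall in slabs of width $Ct$. So the number $Y$ of intersecting pairs of different thin sets satisfies

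$$\mathbb EY\le Cn^{2d+1}t^2=C\zeta^2/n.$$

It follows that $\operatorname{Var}Z\le\mathbb EZ+2\mathbb EY=o(\zeta^2)$.

Given that $S$ is thin, it fails to be isolated with probability at most $CntL^d\to0$. Hence only $o_P(\zeta)$ thin sets are not isolated. For $r\ge2$, at most $r^2Z^{r-2}(Z+2Y)=o_P(\zeta^r)$ ordered $r$-tuples of thin sets fail to be disjoint. This proves (a).

Let $Z'$ be the largest size of a disjoint family of thin sets. Then $Z'\ge Z-Y$, so $\mathbb EZ'\ge c\zeta$ if $c_1$ is small. Deleting one observation lowers $Z'$ by at most one, and this can happen for at most $(d+1)Z'$ observations. The Efron–Stein inequality gives $\operatorname{Var}Z'\le(d+1)\mathbb EZ'$. Now (b) follows from Chebyshev's inequality, after discarding the sets which are not isolated. □

The function

$$\Psi_S(a,\varphi)=\sum_{i\in S}\log\big(a\varphi(X_i)\big)-na$$

has its unique maximum at $((d+1)/n,\varphi_S)$. The maximal value is $(d+1)\log(c/(nv(S)))$, with $c$ depending only on $d$. Put

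$$B_S=\{(a,\varphi):\ |na-d-1|\le1,\ \varrho(\varphi,\varphi_S)\le1\}.$$

All simplices are affinely equivalent. So there is $\varepsilon_d>0$, depending only on $d$, such that $\Psi_S\le\max\Psi_S-3\varepsilon_d$ on $\partial B_S$.

PROPOSITION 3.2. *Let $g_1$ be a mixture of $m_1$ normal densities, and let $\Delta>\int f|\log(g_1/f)|$. W.h.p. the following holds for every family $\mathcal S$ of $r$ disjoint isolated thin sets, $0\le r\le n/(2d+2)$.*

*There is an $\varepsilon_d$-prominent local maximum $\theta\in\Theta_{m'+r}$, with $1\le m'\le m_1$, such that $V(\theta)\subset\Theta_{m'}\times\prod_{S\in\mathcal S}B_S$ and*

$$\Lambda(\theta)\ge r(d+1)\log\frac{c_3}{nt}-\Delta n.\tag{3.1}$$

*The constant $c_3>0$ depends only on $f$. If $g_1=f$ and only $r\le n/\log n$ is admitted, then (3.1) holds with $\Delta=0$.*

PROOF. Fix a realization for which the empirical measures converge weakly to $f\,dx$, and the empirical means of $|x|^2$ and $|\log(g_1/f)|$ converge to their expectations. We show that the assertion holds for all large $n$ at which $\Omega_n$ occurs.

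Suppose that it fails along a subsequence, for families $\mathcal S=\mathcal S_n$. Let $I$ be the set of indices not used by $\mathcal S$. Along a further subsequence, $\nu_n=n^{-1}\sum_{i\in I}\delta_{X_i}$ converges weakly to a measure $\nu\le f\,dx$ of mass at least $1/2$. Put

$$\Phi_n(g)=\int\log g\,d\nu_n-\int g,\qquad\Phi(g)=\int\log g\,d\nu-\int g.$$

Since $|x|^2$ is uniformly integrable, $\Phi_n\to\Phi$ uniformly on compact subsets of each $\Theta_m$.

*Step 1: the regular components.* As $f$ is bounded, Jensen's inequality shows that $\Phi$ is bounded above and tends to $-\infty$ when $\int g\to\infty$. Let $m'$ be the smallest $m\le m_1$ for which $\sup_{\Theta_m}\Phi$ is largest.

Suppose that a maximizing sequence in $\Theta_{m'}$ leaves every compact set. A normal density which leaves every compact subset of $\mathcal G$ tends to zero in measure on bounded sets. So, along a subsequence, each term $a_j\varphi_j$ either converges in its parameters or tends to zero almost everywhere, and at least one term does the latter.

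The integrals $\int g\,d\nu$ stay bounded, so the positive parts of $\log g$ are uniformly $\nu$-integrable. By Fatou's lemma, the limit of $\Phi$ is at most its value at the sum of the surviving terms, the empty sum having the value $-\infty$. This contradicts the choice of $m'$.

Thus the maximizers of $\Phi$ in $\Theta_{m'}$ form a nonempty compact set. Let $\theta^*$ be one of them, and let $U$ be a compact neighbourhood of this set. For some $c'>0$ and large $n$,

$$\max_{\partial U}\Phi_n\le\Phi_n(\theta^*)-c'.$$

*Step 2: the interaction is small.* Let $W=U\times\prod_{S\in\mathcal S}B_S$. We say that $X_i$ *belongs* to the block $U$ if $i\in I$, and to the block $B_S$ if $i\in S$. On $W$ we have

$$\Lambda=n\Phi_n+\sum_{S\in\mathcal S}\Psi_S+n-\sum_i\log f(X_i)+\sum_ie_i.\tag{3.2}$$

Here $e_i=\log(1+p_i'/p_i)\ge0$, where $p_i$ is the contribution to $g_\theta(X_i)$ of the block to which $X_i$ belongs, and $p'_i$ is the contribution of all other blocks.

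The block $U$ contributes between $e^{-C'L}$ and $C'$ at every observation, where $C'$ depends on $U$. The block $B_S$ contributes at least $c/(nt)\to\infty$ at its own points. By isolation and Lemma 2.3(a), it contributes at most $Cn^{d+1}e^{-cL^2}$ at any other observation.

Therefore $\max_ie_i\to0$ uniformly on $W$. Moreover, a change in the block $B_S$ alters each $e_i$ with $i\notin S$ by at most $n^{-2}$. So a change in one block $B_S$ alters $\sum_ie_i$ by $o(1)$, and a change in the block $U$ alters it by $o(n)$.

*Step 3: the maximum is interior.* At a point of $\partial W$, some block lies on its own boundary. Move this block to $\theta^*$, or to the maximizer of $\Psi_S$. By (3.2) and Step 2, this increases $\Lambda$ by at least $2\varepsilon_d$. Hence a maximizer $\theta$ of $\Lambda$ on $W$ is $\varepsilon_d$-prominent, and $V(\theta)\subset W$.

Finally, evaluate (3.2) at $\theta^*$ and the maximizers of the functions $\Psi_S$. Since $\Phi_n(\theta^*)\ge\Phi_n(g_1)-o(1)$ and $f$ is bounded,

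$$\Lambda(\theta)\ge r(d+1)\log\frac{c_3}{nt}+\sum_{i\in I}\log\frac{g_1(X_i)}{f(X_i)}-o(n).$$

This gives (3.1). If $g_1=f$ and $r\le n/\log n$, then $\nu=f\,dx$, which forces $g_{\theta^*}=f$, and the last two terms are absent. In both cases we have contradicted the choice of the subsequence. □

REMARK 3.3. The number $\Delta$ can be made arbitrarily small. Take finite normal mixtures $p_k\to f$ in $L^1$ and almost everywhere, and put $g_1=(1-z)p_k+z\varphi$ with $\varphi$ standard normal. The positive part of $\log(g_1/f)$ has $f$-integral at most $\|p_k-f\|_1+2z$. By dominated convergence, the $f$-integral of the negative part has upper limit at most $-\log(1-z)$ as $k\to\infty$.

**4. The number of local maxima.**

THEOREM 4.1. *Assume* (A)*, and fix $m\ge2$. Let $L$ satisfy (2.2), and let $e^{-L}\le\varepsilon_n\le\varepsilon_d$. Then w.h.p.*

$$L^{-C}n^{d(m-1)}\le N_n(m,\varepsilon_n)\le L^Cn^{d(m-1)}.$$

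*In particular, $N_n(m,\varepsilon_n)=n^{d(m-1)+o(1)}$ w.h.p. whenever $\varepsilon_n\le\varepsilon_d$ and $\log(1/\varepsilon_n)=n^{o(1)}$.*

PROOF. The last assertion follows by enlarging $L$.

For the lower bound, take $t=n^{-1}L^{-d-1}$ and $r=m-1$. Apply Lemma 3.1(a) and Proposition 3.2 with $m_1=1$. If $S$ is isolated and $(a,\varphi)\in B_S$, then $S$ is exactly the set of $i$ with $|y_\varphi(X_i)|^2\le L$. So different families give different sets $V(\theta)$, and there are at least $c(n^dL^{-d-1})^{m-1}$ families.

For the upper bound we work on $\Omega_n$. Write $\varepsilon=\varepsilon_n$, and let $\theta$ be $\varepsilon$-prominent. At the cost of a factor $m$, we may assume that $a_1\ge1/m$.

*Step 1: one component is regular.* Lemma 2.2(a) and Lemma 2.4(i) give $R_1\le C$. Let $\sigma^2$ be the smallest eigenvalue of the covariance of $\varphi_1$. By Chebyshev's inequality, some slab of width $4\sigma$ carries at least $3/4$ of the weights $w_{i1}$. Since $w_{i1}\le m/n$, it contains at least $3n/(4m)$ observations. Lemma 2.4(iii) then gives $\sigma\ge c$.

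Thus $\varphi_1$ lies in a fixed compact set, and

$$a_1\varphi_1(X_i)\ge e^{-CL}\quad\text{for all }i.\tag{4.1}$$

*Step 2: no weight is too small.* Let $j\ge2$. By (2.3) and (4.1), replacing $\varphi_j$ by any other normal density lowers $\Lambda$ by at most $a_je^{CL}$. If this were less than $\varepsilon$, all these replacements would lie in $V(\theta)$. But $\Lambda$ is unbounded on them, as one sees by letting $\varphi_j$ shrink to $X_1$. Hence $a_j\ge e^{-CL}$.

*Step 3: localization.* Put $h=L^{-2}$. Call $\varphi\in\mathcal N_h$ *occupied* if $R(\varphi)\le CL$ and the ellipsoid $\{|y_\varphi|\le C\}$ contains at least $d+1$ observations. By Lemmas 2.2(b) and 2.3(a), and by (2.3), every $\varphi_j$ is within distance $h$ of an occupied point.

A given point is occupied with probability at most $C\min\{1,(nv)^{d+1}\}$. Apply Lemma 2.3(b) with

$$\chi(v)=n^d\min\{(nv)^{-d},\,nv\}.$$

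The expected number of occupied points is then at most $L^Cn^d$. After increasing $C$, the same bound holds for their number w.h.p.

Only $L^C$ points of $\mathcal N_h$ are needed for $\varphi_1$. By Step 2, only $L^C$ points of a grid of mesh $h$ are needed for each $\log a_j$. So all the maxima considered are within distance $h$, in each of these coordinates, of one of at most $L^Cn^{d(m-1)}$ points $\theta^0=(a_j^0,\varphi_j^0)_j$. We keep only the points $\theta^0$ which are actually used. They satisfy (2.3) and (4.1) up to the values of the constants.

*Step 4: polynomial approximation.* Near $\theta^0$, write

$$a_j\varphi_j(x)=a_j^0\varphi_j^0(x)\exp u_j(y_j(x)),\qquad y_j=y_{\varphi_j^0},$$

where the $u_j$ are quadratics. Their $Dm$ coefficients form a chart. By affine invariance, the maxima assigned to $\theta^0$ lie in the cube $Q=[-Ch,Ch]^{Dm}$ of this chart.

Now let the coefficients be complex, of modulus at most $c/L$. Choose first a large $C_1$ and then a small $c$.

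- If $|y_j(X_i)|^2>C_1L$, the $j$-th term at $X_i$ has modulus at most $Cn^{d+2}e^{-C_1L/4}$. By (4.1), this is at most $g_{\theta^0}(X_i)/(10m)$.
- If $|y_j(X_i)|^2\le C_1L$, then $|u_j(y_j(X_i))|\le1/10$.

It follows that $|g_\theta(X_i)/g_{\theta^0}(X_i)-1|\le1/2$ for every $i$. Also $\int g_\theta$ is holomorphic and bounded on this polydisc. So $\Lambda-\Lambda(\theta^0)$ is holomorphic there, with modulus at most $Cn$.

By Cauchy's estimates, the Taylor polynomial $T$ of $\Lambda$ of degree $\lceil L\rceil$ satisfies

$$\sup_Q|T-\Lambda|\le Cn(C/L)^L\le\varepsilon/10.$$

*Step 5: counting.* By Sard's theorem we can add a small linear form to $T$ so that $|T-\Lambda|\le\varepsilon/3$ on $Q$ and all critical points of $T$ on all open faces of $Q$ are nondegenerate. By Bézout's theorem there are at most $(3\lceil L\rceil)^{Dm}$ such points, vertices included.

Let $\theta\in Q$ be $\varepsilon$-prominent. Then $T(\theta)\ge\Lambda(\theta)-\varepsilon/3$, whereas $T\le\Lambda(\theta)-2\varepsilon/3$ on $\partial V(\theta)\cap Q$. So the maximum of $T$ over $\overline{V(\theta)}\cap Q$ is attained in $V(\theta)$, at one of the points just counted. The sets $V(\theta)$ are disjoint, so each cube accounts for at most $L^C$ of them. □

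**5. Criterion for the number of components.** Fix $\lambda>0$. For a local maximum $\theta\in\Theta_m$ put

$$\operatorname{Cr}(\theta)=\Lambda(\theta)-\lambda m\log n.$$

This is the usual penalized log-likelihood, up to a term not depending on $\theta$. BIC corresponds to $\lambda=D/2$.

For $n>d$, the supremum of $\operatorname{Cr}$ over all local maxima of all orders is finite almost surely, by Lemma 2.2(b). Let $\widehat\theta$ be any local maximum whose criterion is within $1$ of this supremum. Denote its order by $\widehat m$ and its density by $\widehat f$. We write $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$, and recall that $H^2\le\|g-f\|_1\le2H$ for densities.

THEOREM 5.1. *Assume* (A)*.*

(a) *If $\lambda>d^2-1$, then $\|\widehat f-f\|_1\to0$ in probability.*

(b) *If $0<\lambda\le d^2-1$, then for every $\xi>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\mathbb P(\|\widehat f-f\|_1>c)\ge1-\xi.$$

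(c) *Suppose that $f$ is a finite normal mixture and $d^2-1<\lambda<d^2+d$. Put $\gamma=d-\lambda/(d+1)$. Then*

$$\widehat m=n^{\gamma+o_P(1)},\qquad H^2(\widehat f,f)=n^{\gamma-1+o_P(1)}.$$

The proof rests on an inequality valid for all orders at once. Put $\delta=1/40$ and $\eta=\min\{1,\lambda/(2d+12)\}$. We call a component *heavy* if $k_j\ge\eta$, and *light* otherwise.

PROPOSITION 5.2. *Let $1/2\le s\le1$ and $1\le M=M_n\le n$. Put*

$$t=Mn^{-d-1},\qquad\tau=d(d+1)\log n-(d+1)\log M.$$

*There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le CM$ such that w.h.p. every local maximum satisfies*

$$s\Lambda(\theta)+\frac{1-s}2\,nH^2(g_\theta,f)\le\Xi+3\log n+\sum_j\beta_j.\tag{5.1}$$

*Here $\beta_j=\frac\lambda2\log n$ for a light component, and for a heavy one*

$$\beta_j=C+\max\Big\{0,\ \tau+d^2\log R_j-\delta\log\Big(\frac{v_j}t\vee1\Big)\Big\}.$$

*The constants do not depend on $M$.*

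PROOF. *Step 1: a countable family of mixtures.* For an integer $l\ge1$ and $\varphi\in\mathcal N_{1/l}$, put

$$\pi(l,\varphi)=\min\Big\{\frac12,\ Ml^{-D-\delta}\,v^d\min\Big(\frac vt,\frac tv\Big)^{\delta}R^{-d^2}\Big\}.$$

By Lemma 2.3(b), $\sum\pi\le CM$. Summing over all finite multisets $F$ of such pairs, we get

$$\sum_F\prod_F\pi=\prod(1-\pi)^{-1}\le e^{CM}.$$

To $F$ and $K\in\{0,\dots,n\}$ we assign the function $g'=n^{-1}\big(Kf+\sum_Fl^2\varphi\big)$.

For a fixed integrable $g'\ge0$, the bound $z^n\le e^{n(z-1)}$ gives

$$\mathbb Ee^{s\Lambda(g')}\le\exp\Big(-n\int\big(sg'+(1-s)f-g'^sf^{1-s}\big)\Big)\le e^{-(1-s)nH^2(g',f)}.$$

The last step uses $g'^sf^{1-s}\le(2s-1)g'+(2-2s)\sqrt{g'f}$. By Markov's inequality, w.h.p. all the functions $g'$ above satisfy

$$s\Lambda(g')+(1-s)nH^2(g',f)\le CM+2\log n+\sum_F\log\frac1\pi.\tag{5.2}$$

*Step 2: rounding a local maximum.* We work on $\Omega_n$. For a heavy component put $l_j=\lceil\sqrt{k_j}\rceil$. Choose $\varphi_j'\in\mathcal N_{1/l_j}$ within distance $1/l_j$ of $\varphi_j$, and set $g_j'=l_j^2\varphi_j'/n$.

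Let $k_*$ be the sum of the $k_j$ over the light components, and $K=\lceil k_*\rceil$. For a light component set $g_j'=a_j(K/k_*)f$. Then $g'=\sum_jg_j'$ belongs to the family of Step 1. Jensen's inequality with the weights $q_{ij}$ gives

$$\Lambda(\theta)-\Lambda(g')\le\sum_j\Big(\sum_iq_{ij}\log\frac{a_j\varphi_j(X_i)}{g_j'(X_i)}+n\int g_j'-k_j\Big).$$

For a heavy component the logarithm is a quadratic. By Lemma 2.2(a), the corresponding term equals

$$\Big(l_j^2-k_j-k_j\log\frac{l_j^2}{k_j}\Big)+k_j\int\varphi_j\log\frac{\varphi_j}{\varphi_j'}\le\frac92+C.$$

The same expression bounds $nH^2(a_j\varphi_j,g_j')$, because $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$.

By (2.3) and Lemma 2.4(ii), the light terms add up to at most $k_*(d+5)\log n+1$. Their values of $nH^2(a_j\varphi_j,g_j')$ add up to at most $2k_*+1$.

Now $H^2(g_\theta,g')\le\sum_jH^2(a_j\varphi_j,g_j')$, and $H^2(g_\theta,f)\le2H^2(g',f)+2H^2(g_\theta,g')$. So the left side of (5.1) exceeds that of (5.2) by at most $C$ for each heavy component, plus $k_*(d+6)\log n+2$. By the choice of $\eta$, the term $k_*(d+6)\log n$ is at most $\frac\lambda2\log n$ for each light component.

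*Step 3: the cost of the heavy components.* Put $x_j=v_j/t$. Since $-\log M-d\log t=\tau$, Lemma 2.3(a) gives

$$\log\frac1{\pi(l_j,\varphi'_j)}\le C+\max\{0,\ \tau+d^2\log R_j-\delta\log(x_j\vee1)+e(x_j,k_j)\},$$

where

$$e(x,k)=-d\log x+\delta|\log x|+\delta\log(x\vee1)+\frac{D+\delta}2\log(k\vee1).$$

Let $\alpha=(8d+7)/(8d+6)$ and $\psi(x)=\min\{x^{-1/2},x^{-\alpha}\}$. This function is decreasing and integrable on $(0,\infty)$. We claim that

$$e(x,k)\le Ck^{d+1}\psi(x)\quad\text{for }k\ge\eta.$$

There are three cases.

- If $x\le1$, then $e\le C(\log(1/x)+\log(k\vee1))$, which is enough.
- If $x\ge(k\vee1)^{d+3/4}$, then $e\le0$, because $(d-2\delta)(d+3/4)\ge(D+\delta)/2$ for all $d\ge1$.
- If $1<x<k^{d+3/4}$, then $e\le C\log k\le Ck^{1/8}\le Ck^{d+1}x^{-\alpha}$.

By Lemma 2.2(c), the positive parts of the $e(x_j,k_j)$ add up to at most $C\sum_S\psi(c\,v(S)/t)$. Since $\mathbb P(v(S)\le z)\le Cz$, this sum has mean at most $Cn^{d+1}t\int\psi\le CM$. Adding to it the term $CM$ from (5.2), we obtain $\Xi$. □

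LEMMA 5.3. *Let $g=\sum_ja_j\varphi_j$, let $J$ be a set of its components, and put $a_J=\sum_{j\in J}a_j$. There is $c_4>0$, depending only on $f$, such that $\sum_{j\in J}v_j\le c_4a_J$ implies $H^2(g,f)\ge a_J/8$.*

PROOF. The union of the ellipsoids $\{|y_{\varphi_j}|^2\le2d\}$, $j\in J$, has $g$-mass at least $a_J/2$. Its $f$-mass is at most $C\sum_Jv_j\le a_J/8$. Hence $H\ge\sqrt{a_J/2}-\sqrt{a_J/8}=\sqrt{a_J/8}$. □

PROOF OF THEOREM 5.1. Put $\gamma=d-\lambda/(d+1)$ in all three cases.

*Part* (a). Here $\gamma<1$. Take $M=n^{\gamma'}$ with $\max\{\gamma,0\}<\gamma'<1$. Then $\tau=\lambda'\log n$ with $\lambda'<\lambda$. Choose $s$ with $\max\{1/2,\lambda'/\lambda\}<s<1$.

Since $\log R_j\le\log L=o(\log n)$, every component has $\beta_j\le(s\lambda-c)\log n$. So (5.1) gives

$$s\operatorname{Cr}(\widehat\theta)+\frac{1-s}2\,nH^2(\widehat f,f)+c\,\widehat m\log n\le O_P(n^{\gamma'}).\tag{5.3}$$

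By Proposition 3.2 with $r=0$ and Remark 3.3, for every $\Delta>0$ we have $\operatorname{Cr}(\widehat\theta)\ge-2\Delta n$ w.h.p. Hence $H^2(\widehat f,f)\to0$ in probability.

*A consequence of* (5.1) *with* $s=1$. Let $M$ be such that $\omega:=\tau-\lambda\log n\ge0$. Let $J$ be the set of components of $\widehat\theta$ with $\beta_j>\lambda\log n$. These components are heavy, and the definition of $\beta_j$ gives

$$v_j\le tL^Ce^{\omega/\delta}\quad(j\in J),\qquad\operatorname{Cr}(\widehat\theta)\le\Xi+3\log n+\sum_{j\in J}(\omega+d^2\log R_j+C).\tag{5.4}$$

If the bound on $v_j$ is $o(1/n)$, then Lemma 5.3 yields

$$H^2(\widehat f,f)\ge\frac{\eta|J|}{8n}.\tag{5.5}$$

*Part* (c). Here $0<\gamma<1$. Apply Lemma 3.1(b) with $\zeta=\zeta_0n^\gamma$, where $\zeta_0$ is a small constant. Then apply Proposition 3.2 with $g_1=f$ and $r=\lfloor c_2\zeta\rfloor$. In (3.1), each thin set contributes

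$$(d+1)\log(c_3/\zeta_0)+\lambda\log n\ge1+\lambda\log n.$$

Thus $\operatorname{Cr}(\widehat\theta)\ge cn^\gamma$ w.h.p. Inequality (5.3), with $\gamma'$ arbitrarily close to $\gamma$, now gives both upper bounds.

For the lower bounds, use (5.4) with $M=n^{\gamma-z}$ and a small $z>0$. Then $\omega=(d+1)z\log n$ and $\Xi=o_P(n^\gamma)$, so $|J|\ge cn^\gamma/\log n$ w.h.p. Since $\gamma<d$, the bound on $v_j$ is $o(1/n)$ for small $z$. The lower bounds follow from $\widehat m\ge|J|$ and (5.5).

*Part* (b). Here $d\ge2$. Apply Lemma 3.1(b) with $\zeta=\zeta_0n$, where $\zeta_0$ is a small constant, and take $r=\lfloor c_2\zeta\rfloor$. In (3.1), each thin set now contributes at least $1+(d^2-1)\log n$. By Remark 3.3 we may take $\Delta<c_2\zeta_0/2$. So there is $c_5>0$ such that w.h.p.

$$\operatorname{Cr}(\widehat\theta)\ge c_5n\big(1+(d^2-1-\lambda)\log n\big).\tag{5.6}$$

Suppose first that $\lambda<d^2-1$. Since $w_{ij}\widehat f(X_i)=\varphi_j(X_i)/n$, Jensen's inequality gives

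$$\sum_i\log\widehat f(X_i)=\sum_jk_j\sum_iw_{ij}\log\widehat f(X_i)\le\sum_jk_j\log\Big(\frac1n\sum_i\varphi_j(X_i)\Big).$$

Integrating Lemma 2.4(iii) over the level sets of $\varphi_j$, we find

$$\frac1n\sum_i\varphi_j(X_i)\le C+\frac{C\log n}{nv_j}.$$

Let $J'=\{j:v_j\le1/(n\log n)\}$. By (A), $\sum_i\log f(X_i)=O_P(n)$. Together with (2.3) and (5.6), this gives w.h.p.

$$\lambda\widehat m\log n+cn\log n\le\Lambda(\widehat\theta)\le Cn\log\log n+Ca_{J'}\,n\log n.$$

Hence $a_{J'}\ge c$ and $\widehat m\le Cn$. It follows that $\sum_{J'}v_j\le C/\log n$, and Lemma 5.3 gives $H^2(\widehat f,f)\ge c$ w.h.p.

Now suppose that $\lambda=d^2-1$. Use (5.4) with $M=zn$ and a small constant $z>0$, so that $\omega=(d+1)\log(1/z)$. By Markov's inequality, $\Xi\le c_5n/4$ with probability at least $1-Cz$. We choose $z$ so that $Cz\le\xi$.

By Lemma 2.2(a),

$$\eta\sum_{j\in J}R_j\le\sum_jk_jR_j=\sum_i(1+|X_i|^2)\le Cn.$$

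So (5.4), (5.6) and the concavity of the logarithm give, with probability at least $1-\xi-o(1)$,

$$\frac{c_5}2\le\frac{|J|}n\Big(\omega+C+d^2\log\frac{Cn}{|J|}\Big).$$

The right side tends to zero with $|J|/n$. Hence $|J|\ge c(z)n$ for some $c(z)>0$. The bound on $v_j$ in (5.4) is $n^{-d+o(1)}=o(1/n)$, so (5.5) completes the proof. □

COROLLARY 5.4. *Assume* (A)*. The local maximum selected by BIC, among all local maxima of all orders, is an $L^1$-consistent estimator of $f$ if and only if $d=1$.*

PROOF. The inequality $(d+1)(d+2)/4>d^2-1$ is equivalent to $d<2$. □

**6. Example.** The mixture of two Weibull densities considered in [**13**] has both shape parameters greater than one. It therefore satisfies (A) and has exponential tails.

The pilot used there has $m=2$ components. By Theorem 4.1, for any $A>0$, w.h.p. the number of $n^{-A}$-prominent local maxima available as a pilot equals $n$, up to a power of $\log n$. With three components it equals $n^2$, in the same sense. If $m$ is left free and BIC chooses among all local maxima, then by Corollary 5.4 the pilot converges to the true density in $L^1$, with no bound imposed on the variances.

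This convergence has a price even in the most favourable case. Let $f$ be the standard normal density on the line. Then BIC has $\lambda=3/2$ and $\gamma=1/4$, and Theorem 5.1(c) gives

$$\widehat m=n^{1/4+o_P(1)},\qquad H^2(\widehat f,f)=n^{-3/4+o_P(1)},$$

whereas a single fitted normal density has $H^2=O_P(1/n)$. The source of the loss can be read from (3.1). A component placed on two observations at distance $z$ gains about $2\log(1/(nz))$. This pays the penalty when $z$ is below the order $n^{-7/4}$, and there are about $n^{1/4}$ such pairs.

In the plane, a triangle of area $zn^{-2}$ gains $3\log n+3\log(1/z)+O(1)$, against a penalty of $3\log n$. For a small constant $z$ the number of disjoint such triangles is of order $n$, and consistency is lost.

These statements concern the set of all local maxima. We make no claim about which of them is reached by a particular run of the EM algorithm.
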